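# Positive Semidefinite Matrix Completion from Highly Connected Deterministic Sampling Patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for nuclear norm minimization on a fixed sampling pattern usually ask for an incoherent matrix and a nearly regular observation graph with a large spectral gap. We show that for a random positive semidefinite matrix with observed diagonal, connectivity alone is enough. Let $M=XX^\top$, where the $n$ rows of $X$ are drawn independently from an arbitrary density on $\mathbb R^r$. On every $r^2\,\mathrm{polylog}(n)$-connected graph, nuclear norm minimization recovers $M$ exactly with high probability. The factor $r^2$ is optimal, and a logarithm is necessary. Our condition is in fact a weaker mixed connectivity. On graphs of minimum degree at least $r^2$, it is necessary for any method, up to a polylogarithmic factor in the rank. It follows that every $d^2\,\mathrm{polylog}(n)$-connected graph is universally rigid with high probability on random points in $\mathbb R^d$. The recovery statement is false for indefinite symmetric matrices and for nonsymmetric matrices.

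## 1 Introduction

Low-rank matrix completion asks for an unknown rank-$r$ matrix given some of its entries. The positive semidefinite (PSD) case arises for covariance matrices, for kernels and in sensor network localization. In these applications the observed positions are often dictated by the measuring device, so they cannot be treated as a uniform sample.

Lee, Mazumder, Song and Honorio [16] asked which properties of a fixed observation graph make nuclear norm minimization succeed. They proposed good connectivity and similar node degrees, and measured both quantitatively. They also proposed that symmetric matrices need weaker assumptions than general ones, and asked whether this difference is real.

We answer these questions for PSD matrices with random factors and observed diagonal. Recovery holds as soon as the graph cannot be disconnected by deleting $k$ vertices and $k^2$ edges, for some $k=r\,\mathrm{polylog}(n)$. Degree similarity, eigenvalue bounds and incoherence are all unnecessary. The difference between matrix classes is real, and it comes from positive semidefiniteness: symmetry alone does not suffice.

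Our theorem also has a consequence in rigidity theory. Villányi [20] proved that high connectivity determines a generic point configuration within its own dimension. At the cost of a polylogarithmic factor, we show that it determines a random configuration among those of *all* dimensions. This is the property that makes semidefinite localization exact [18].

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_*$ for the nuclear norm. The relation $A\preceq B$ means that $B-A$ is PSD. The letters $c,C$ denote positive absolute constants. Logarithms are natural, and $n\ge3$.

## 2 Problem Definition and Previous Results

### 2.1 Problem Definition

Let $M=XX^\top$, where $X$ has rows $x_1,\dots,x_n\in\mathbb R^r$. We observe $M$ on a fixed symmetric set $\Omega$ that contains the diagonal, and solve

$$\min_{Z\in\mathbb R^{n\times n}}\|Z\|_*\quad\text{subject to}\quad Z_{uv}=M_{uv}\ \text{ for }(u,v)\in\Omega. \tag{1}$$

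Every feasible $Z$ satisfies $\|Z\|_*\ge\operatorname{tr}Z=\|M\|_*$, with equality exactly when $Z$ is symmetric and PSD. So $M$ is the unique optimum if and only if it is the only PSD completion, of any rank.

Our only assumption on the matrix is the following.

**A0.** The vectors $x_v$ are independent samples from a probability density on $\mathbb R^r$.

None of our bounds depends on this density.

A *framework* is a graph together with points $p_v\in\mathbb R^d$. It is *globally rigid* if every configuration in $\mathbb R^d$ with the same edge lengths is congruent to it. It is *universally rigid* if this holds for configurations in every dimension. It is *generic* if its coordinates are algebraically independent over $\mathbb Q$.

### 2.2 Previous Results

#### 2.2.1 When Sampling is Random

For a matrix of coherence $\mu_0$, nuclear norm minimization succeeds from $O(\mu_0nr\log n)$ uniformly sampled entries, and this order is optimal [13, 21]. These results do not apply to a given graph.

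#### 2.2.2 When Sampling is Deterministic

Bhojanapalli and Jain [1] and Burnwal and Vidyasagar [3] studied regular expanders under a strengthened incoherence assumption. For symmetric matrices, Theorem 5 of [16] asserts recovery under standard incoherence whenever $|\Omega|>3\mu_0nr(2\xi+\psi)$. Here $\xi$ and $\psi$ measure irregularity and lack of algebraic connectivity.

That assertion cannot hold for every matrix. Take a $d$-regular graph with second singular value $O(\sqrt d)$, where $d$ is large and $n\ge2d$. Let $x$ be $0$ on the neighbors of vertex 1 and $1$ elsewhere. Then $xx^\top$ has $\mu_0\le2$ and satisfies the condition. Yet changing the sign of $x_1$ preserves the observed entries and the nuclear norm. The two projections in the proof in [16] omit the blocks between the column space and its complement. Assumption A0 excludes such matrices tailored to the graph.

For general graphs, the closest results come from rigidity theory.

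**Theorem 1** (Villányi [20]). *Every generic framework in $\mathbb R^d$ on a $d(d+1)$-connected graph is globally rigid.*

**Theorem 2** (Connelly [5]; Gortler and Thurston [11]). *A generic framework in $\mathbb R^d$ with at least $d+2$ vertices is universally rigid if and only if there is a PSD matrix, supported on the edges and the diagonal, whose kernel is spanned by the all-ones vector and the $d$ coordinate vectors.*

These results do not decide whether (1) succeeds:

- Theorem 1 does not exclude solutions of higher rank.
- Theorem 2 does not say which graphs have the required matrix.
- Connelly, Gortler and Theran [7] showed that a generically globally rigid graph has *some* generic universally rigid framework. They give no lower bound on the proportion of such frameworks.

## 3 Matrix Completion under Highly Connected Sampling Schemes

### 3.1 Observation Graph Properties

The observation graph $\mathcal G$ is the simple graph on $[n]$ whose edges are the observed off-diagonal positions. We use two of its properties.

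- The *mixed connectivity* $\kappa_{\mathcal G}$ is the least integer $k\ge0$ such that $\mathcal G$ can be disconnected by deleting at most $k$ vertices and at most $k^2$ edges.
- The *conductance* $\phi_{\mathcal G}$ is the minimum of $e(S,S^c)/\min(\operatorname{vol}S,\operatorname{vol}S^c)$ over nonempty proper vertex sets $S$. Here $\operatorname{vol}$ is the sum of degrees.

If $\mathcal G$ is $t$-connected, then $\kappa_{\mathcal G}+\kappa_{\mathcal G}^2\ge t$. Observing more entries never decreases $\kappa_{\mathcal G}$.

### 3.2 Theoretical Results for Positive Semidefinite Matrices

The proofs for this section are in Appendix C.

**Theorem 3** (Exact completion from connectivity). *Assume A0. If*
$$\kappa_{\mathcal G}\ge C\,r\log^C n,$$
*then with probability at least $1-n^{-10}$, $M$ is the unique optimum of (1). In particular, with a larger $C$, this holds for every $Cr^2\log^Cn$-connected graph.*

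The graph may have large girth, very unequal degrees and a polynomially small spectral gap. Some randomness in $M$ is essential. On any bipartite graph, put $x_v=e_1$ on one side and $x_v=e_2$ on the other. Then the identity matrix is a second completion.

**Theorem 4** (Converse). *Assume A0 with $r\ge2$. Suppose that $\kappa_{\mathcal G}<r/3$ and that all degrees are at least $r^2$. Then almost surely infinitely many PSD matrices of rank $r$ agree with $M$ on $\Omega$.*

Consider a graph of minimum degree at least $R^2$. If any method can identify a random PSD matrix of rank $R$ on it, then (1) succeeds at every rank up to $R/\mathrm{polylog}(n)$.

**Corollary 5** (Universal rigidity). *Let $p_1,\dots,p_n$ be independent samples from any density on $\mathbb R^d$. On every $Cd^2\log^Cn$-connected graph, the resulting framework is universally rigid with probability at least $1-n^{-10}$.*

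For graphs that expand, smaller degrees suffice.

**Theorem 6** (Exact completion from expansion). *Assume A0, and let $\Lambda=Cr(\phi_{\mathcal G}^{-1}\log n)^C$. Suppose that $\mathcal G$ has $m$ edges and that all degrees lie between $\Lambda$ and $m/\Lambda^2$. Then the conclusion of Theorem 3 holds.*

For $n\ge r^2\,\mathrm{polylog}(n)$, this gives recovery from $nr\,\mathrm{polylog}(n)$ entries. The rate sought in [1, 16] is $nr^2$.

### 3.3 Theoretical Results for Indefinite and Nonsymmetric Matrices

Without positive semidefiniteness, even connectivity linear in $n$ does not suffice. The proof is in Appendix D.

**Theorem 7** (Failure for other matrices). *Let $4\mid n$, and let $\Omega$ consist of the diagonal and the first $n/4$ rows and columns, so that $\mathcal G$ is $n/4$-connected. Let $X,X'$ be independent $n\times2$ standard Gaussian matrices. With probability tending to one, $M$ is not an optimum of (1) when $M=X\operatorname{diag}(1,-1)X^\top$ or $M=XX'^\top$.*

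## 4 Extremal Examples

By Theorem 4, two large cliques joined by a matching of size $cr^2$ show that the factor $r^2$ in Theorem 3 is needed. The next examples show that (1) may need nearly this connectivity even when the matrix is identifiable, and that the dependence on $n$ is real. The proofs are in Appendix D.

**Theorem 8.** *Let the $x_v$ be standard Gaussian.*

*(a) Let $\mathcal G=K_{m,n-m}$ with $r\le m\le cr^2/\log n$ and $n\ge2r^2$. Almost surely $M$ is the only PSD completion of rank $r$. With probability at least $1-1/n$, it is not the unique optimum of (1).*

*(b) For $r=2$, there are $\lfloor c\log n\rfloor$-connected graphs on which, with probability tending to one, $M$ is not the unique optimum of (1).*

## 5 Concluding Remarks

For random PSD matrices with observed diagonal, mixed connectivity governs nuclear norm minimization once degrees exceed $r^2$. Theorems 6 and 8(a) show that both success and failure occur on identifiable patterns of smaller degree. We do not characterize that range. We have not optimized the power of the logarithm, and we do not treat noise or missing diagonal entries.

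## References

1. S. Bhojanapalli, P. Jain. Universal matrix completion. ICML, 2014.
2. W. Bishop, B. Yu. Deterministic symmetric positive semidefinite matrix completion. NeurIPS, 2014.
3. S. Burnwal, M. Vidyasagar. Deterministic completion of rectangular matrices using asymmetric Ramanujan graphs. arXiv:1908.00963.
4. J. Cheriyan, M. Salavatipour. Packing element-disjoint Steiner trees. ACM Trans. Algorithms, 2007.
5. R. Connelly. Rigidity and energy. Invent. Math., 1982; and Generic global rigidity. Discrete Comput. Geom., 2005.
6. R. Connelly, S. Gortler. Universal rigidity of complete bipartite graphs. Discrete Comput. Geom., 2017.
7. R. Connelly, S. Gortler, L. Theran. Generically globally rigid graphs have generic universally rigid frameworks. Combinatorica, 2020.
8. M. Cucuringu, A. Singer. Uniqueness of low-rank matrix completion by rigidity theory. SIAM J. Matrix Anal. Appl., 2010.
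9. S. Dewar, A. Nixon, B. Smith. The number of realisations of a random graph. arXiv:2605.18487.
10. J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. J. Comput. Syst. Sci., 2002.
11. S. Gortler, D. Thurston. Characterizing the universal rigidity of generic frameworks. Discrete Comput. Geom., 2014.
12. D. Gross. Recovering low-rank matrices from few coefficients in any basis. IEEE Trans. Inf. Theory, 2011.
13. E. Hariri. Optimal matrix completion. arXiv:2611.40571.
14. A. Javanmard, A. Montanari. Localization from incomplete noisy distance measurements. Found. Comput. Math., 2013.
15. J. Komlós, E. Szemerédi. Topological cliques in graphs II. Combin. Probab. Comput., 1996.
16. H. Lee, R. Mazumder, Q. Song, J. Honorio. Matrix completion from general deterministic sampling patterns. arXiv:2306.02283.
17. L. Lovász, Y. Yemini. On generic rigidity in the plane. SIAM J. Algebraic Discrete Methods, 1982.
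18. A. So, Y. Ye. Theory of semidefinite programming for sensor network localization. Math. Program., 2007.
19. J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.
20. S. Villányi. Every $d(d+1)$-connected graph is globally rigid in $\mathbb R^d$. J. Combin. Theory Ser. B, 2025.
21. H. Yan et al. Achieving order-optimal matrix completion via nuclear norm minimization. arXiv:2612.05894.
22. Z. Zhu, A. So, Y. Ye. Universal rigidity and edge sparsification for sensor network localization. SIAM J. Optim., 2010.

## Appendix A. Notation

Write $\Xi_v=x_vx_v^\top$ and $N=\binom{r+1}2$. Under A0, almost surely any $r$ of the $x_v$ span $\mathbb R^r$, and any $N$ of the $\Xi_v$ span the symmetric matrices.

A *realization* is a family $y_v\in\mathbb R^n$ with $\langle y_u,y_v\rangle=M_{uv}$ on $\Omega$. On a clique with at least $r$ vertices, a realization has the form $y_v=Ox_v$ for a unique linear isometry $O$.

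Given $\phi\in(0,1]$, put $\ell=\phi^{-1}\log n$. We write $s\lessapprox t$ for $s\le C\ell^Ct$. Set
$$\Lambda=\lceil C_0r\ell^{C_0}\rceil,\qquad \eta=\sqrt{r/\Lambda}.$$
The constant $C_0$ is chosen last. Hence any quantity that is $\lessapprox\eta$ can be made smaller than a prescribed power of $1/\ell$.

We use the matrix Bernstein inequality [19] in the following form. Let $Z_v$ be independent matrices of dimensions polynomial in $n$, with $\|Z_v\|\le R$. With probability at least $1-n^{-100}$,
$$\Big\|\sum_v(Z_v-\mathbb EZ_v)\Big\|\lessapprox\Big\|\sum_v\mathbb EZ_vZ_v^\top\Big\|^{1/2}+\Big\|\sum_v\mathbb EZ_v^\top Z_v\Big\|^{1/2}+R. \tag{2}$$
If the $Z_v$ are PSD and $\|\sum\mathbb EZ_v\|\le s$, the right side is at most $2\sqrt{Rs}+R$. The proof of Lemma 1 applies (2), sometimes conditionally, fewer than $n^{20}$ times. We leave the union bound implicit.

## Appendix B. Related Works on Deterministic Sampling Schemes

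The link between completion and rigidity is developed in [8]. Recovery was known for patterns built from overlapping principal submatrices [2], for trilateration graphs [22] and for random geometric graphs [14]. Completions of fixed rank on random graphs are studied in [9].

Several ideas below are adapted from earlier work.

- The PSD certificate is Connelly's stress matrix [5].
- Its iterative construction is modeled on golfing [12]. Since the edges are fixed, we use fresh vertices in place of fresh samples.
- Lemma 2 is a simultaneous version of Forster's rescaling [10].
- Counting over a cover by cliques goes back to [17], and extracting an expander by maximizing a density goes back to [15].
- The random labeling in C.2 follows [4], and Theorem 8(a) uses the quadric obstruction of [6].

## Appendix C. Proof of Theorems for Positive Semidefinite Matrices

We begin with a lemma on which Theorems 3 and 6 rest.

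A *frame* is a nonempty bipartite subgraph of $\mathcal G$ without isolated vertices, together with a partition of its vertices into *nodes*. Its $m$ edges are called *bars*. Each node lies in one side, left or right. A node is either a *point* (a single vertex) or a *body* (a clique of $\mathcal G$). Let $d_v$ and $d_a$ count the bars at a vertex $v$ and at a node $a$. We require three conditions.

- **F1.** Contracting the nodes gives a multigraph of conductance at least $\phi$.
- **F2.** Every point has $d_v\ge\Lambda$. Every body has $d_a\ge\Lambda^2$, and no vertex, inside or outside $a$, lies on more than $d_a/\Lambda$ of the bars at $a$.
- **F3.** Either all left nodes are bodies, or all nodes are points with $d_v\le m/\Lambda^2$.

**Lemma 1.** *Assume A0 and fix a frame. With probability at least $1-n^{-20}$, every realization has the form $y_v=Ox_v$ on the vertices of the frame, for a single linear isometry $O$.*

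### C.1 Proof of Lemma 1

**1) Reduction to a certificate.** Let $\mathcal K$ be the space whose elements $f$ consist of a number $f_v$ for each point and a vector $\theta_a\in\mathbb R^r$ for each body. For $v$ in a body $a$, put $f_v=\langle\theta_a,x_v\rangle$ and $[f]_v=\|\theta_a\|$. For a point, put $[f]_v=|f_v|$. Give $\mathcal K$ the norm $\|f\|^2=\sum_vd_v[f]_v^2$.

Let $\mathcal L\subset\mathcal K$ be the $r$-dimensional subspace where, for one vector $\theta$, all $\theta_a=\theta$ and all $f_v=\langle\theta,x_v\rangle$. An *observable form* is a quadratic form
$$q(f)=\sum_{\text{points}}s_vf_v^2+\sum_{\text{bodies}}\theta_a^\top S_a\theta_a-2\sum_{\text{bars}}Y_{uv}f_uf_v,\qquad S_a=S_a^\top .$$

It suffices to find a PSD observable form with kernel $\mathcal L$. Indeed, each coordinate of a realization defines an element $f^i\in\mathcal K$. The sum $\sum_iq(f^i)$ is the same for all realizations, and it is zero for $y=x$. So every $f^i$ lies in $\mathcal L$, which gives $y_v=Ox_v$ for one linear map $O$. If there is a body, then $O^\top O=I$. Otherwise there are at least $\Lambda^2\ge N$ points, and their observed lengths give $O^\top O=I$.

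The existence of such a form is unchanged under $x_v\mapsto t_vAx_v$ with $t_v>0$ and $A$ invertible. By Lemma 2 we may therefore assume that the $x_v$ are i.i.d. with
$$\mathbb E\,\Xi_v=I,\qquad\|x_v\|^2\le4r,\qquad \mathbb E\,\xi_v\xi_v^\top=I_N,\qquad\|\xi_v\|^2\le4r^2 .$$
Here $\xi_v$ is the image of $\Xi_v$ under a fixed linear isomorphism from the symmetric matrices to $\mathbb R^N$.

Our starting form is
$$q_0(f)=\sum_{\text{bars}}\big([f]_u^2+[f]_v^2-2\langle x_u,x_v\rangle f_uf_v\big).$$
Put $\gamma=\phi^2/2$. By F1 and Cheeger's inequality, the normalized biadjacency matrix of the nodes has second singular value at most $1-\gamma$. By Lemma 4 with $F=I$, the form $q_0$ has at most $r$ eigenvalues below $\gamma/2$.

We will add an observable form of norm $\lessapprox\eta$ so that $\mathcal L$ lies in the kernel. The sum has at most $r$ nonpositive eigenvalues, and $r$ of its eigenvalues vanish. It is then the required certificate.

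**2) Residuals.** The *residual* of an observable form is the family of matrices
$$b_a=S_a-\sum_{vu:\,v\in a}Y_{vu}x_vx_u^\top,$$
where $S_v=s_v\Xi_v$ for a point. If the residual vanishes, then $\mathcal L$ lies in the kernel.

The *total* of a family $b$ is $\sum_{\text{left}}b_a-\sum_{\text{right}}b_a^\top$. The coefficients $Y_{uv}$ do not affect it. We say that $b$ has *size at most $\varepsilon$* if $\|b_a\|\le\varepsilon d_a$ at bodies, and at points
$$b_v=\delta_vd_v\,\Xi_vE_v,\qquad|\delta_v|\le1,\quad\|E_v\|\le\varepsilon. \tag{3}$$

**3) Coloring.** Color the vertices independently and uniformly with $L=\lceil C_1\log n\rceil$ colors. For a color class $Q$, apply Lemmas 3 and 4 to the scalars $\sqrt L\,\mathbf 1_{v\in Q}$ in place of $x_v$. We obtain the following, where the counts have relative error $\lessapprox\eta$.

- Each point has $d_v^Q\approx d_v/L$ bars to $Q$.
- Each body has $d_a^Q\approx d_a/L^2$ bars with both ends in $Q$.
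- The bars inside $Q$ form a multigraph on the bodies and the points of $Q$ with spectral gap at least $\gamma/2$.

For the last item, note that the matrix $K$ of Lemma 4 is the biadjacency matrix of this multigraph, normalized by $d_v/L$ and $d_a/L^2$.

Fix a coloring with these properties. A *block* is the set of vertices of one color on one side. A family $b$ of total zero is *adapted* to a set of *used* colors if three conditions hold.

- It vanishes at points of the other colors.
- The family and its representation (3) depend only on vectors of used colors.
- Each $E_v$ does not depend on the vectors in the block of $v$.

The scalar $\delta_v$ may depend on that block.

**4) One correction step.** Let $b$ be adapted and of size $\varepsilon$, and let $Q$ be an unused color. For $v\in Q$ and each node $a$ meeting $Q$, put
$$P_v=\sum_{u\sim v,\ u\text{ a used point}}b_u^\top/d_u^Q,\qquad G_a=b_a-\sum_{v\in a\cap Q}P_v .$$
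The family $G$ has total zero. Apply Lemma 3(c) to each used block, conditionally on all other blocks. This gives $\|G_a\|\lessapprox\varepsilon d_a$.

There are matrices $F_{vu}=F_{uv}^\top$ on the bars inside $Q$, depending only on used colors, such that
$$\sum_{vu:\,v\in a}F_{vu}=G_a,\qquad\|F_{vu}\|\lessapprox\varepsilon .$$
To construct them, put $h_a=G_a/d_a^Q$ on the left and $h_a=-G_a^\top/d_a^Q$ on the right. Let $W$ be the lazy random walk on the multigraph inside $Q$, and put $\Phi=\frac12\sum_{t\ge0}W^th$. The function $h$ has stationary mean zero, and the walk mixes in $O(\gamma^{-1}\log n)$ steps. Hence $\max_a\|\Phi_a\|\lessapprox\varepsilon$. For a bar from $u$ in a left node $a$ to $v$ in a right node $a'$, take $F_{uv}=\Phi_a-\Phi_{a'}$.

Now add the residual of the form whose only nonzero coefficients are
$$Y_{uv}=\delta_u\frac{d_u}{d_u^Q}\,x_u^\top E_ux_v\quad(u\text{ a used point},\ v\in Q),\qquad Y_{uv}=x_u^\top F_{uv}x_v\quad(u,v\in Q).$$
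Apply Lemma 4 to each pair of blocks, conditionally on the rest. It shows that this form has norm $\lessapprox\varepsilon$. The factors $\delta_u$ only contract point coordinates, so their dependence causes no harm.

The new family $b'$ has total zero. With all sums restricted to $Q$, it is given by
$$
\begin{aligned}
b'_u&=b_u\cdot\frac1{d_u^Q}\sum_{v\sim u}(I-\Xi_v)&&\text{at a used point},\\
b'_v&=\Xi_v\sum_{u\sim v}F_{vu}(I-\Xi_u)&&\text{at a point of }Q,\\
b'_a&=\sum_{v\in a}(I-\Xi_v)P_v+\sum_{vu:\,v\in a}\big[F_{vu}(I-\Xi_u)+(I-\Xi_v)F_{vu}\Xi_u\big]&&\text{at a body}.
\end{aligned}
$$
Neighbors lie on opposite sides, so $b'$ is adapted once $Q$ is declared used. By Lemma 3(b) and (d), again applied block by block, its size is $\lessapprox\eta\varepsilon$. This is at most $\varepsilon/2$.

Running through all unused colors proves the following statement.

$(\ast)$ *A family of size $\varepsilon$, adapted to at most three colors, can be reduced to size $2^{3-L}\varepsilon$ by adding the residual of an observable form of norm $\lessapprox\varepsilon$. The total remains zero.*

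**5) The residual of $q_0$.** Split $q_0$ into $L^2$ forms according to the pair of blocks joined by each bar. Fix one of them. With sums restricted to its bars, its residual is
$$b_v=\Xi_v\sum_{u\sim v}(I-\Xi_u),\qquad b_a=\sum_{vu:\,v\in a}(I-\Xi_v\Xi_u)$$
at points and bodies respectively. By Lemma 3 it has size $\lessapprox\eta$. Its total $T$ is symmetric. We cancel $T$ using F3.

Suppose first that all left nodes are bodies. Then $T=\sum c_v(I-\Xi_v)$ over right points, with $0\le c_v\le d_v$. By F2, $d_v\le m/\Lambda$. Inequality (4) in Appendix E gives $\|T\|\lessapprox\eta m$. Subtract the form $\sum_{\text{left}}(d_a/m)\,\theta_a^\top T\theta_a$.

Suppose instead that all nodes are points. Then $T$ corresponds to $\tau=\sum c_v\xi_v$, where $|c_v|\le d_v$ and $\sum c_v=0$. Take a left block $B$ of a third color. It satisfies $\sum_{u\in B}d_u\ge m/(2L)$, and $d_u\|\xi_u\|^2\le4\eta^4m$. So (2) gives
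$$\Sigma:=\sum_{u\in B}d_u\xi_u\xi_u^\top\succeq\frac m{4L}I .$$
Put $\beta_u=\xi_u^\top\Sigma^{-1}\tau$, so that $\sum_Bd_u\beta_u\Xi_u=T$. Given the vectors in $B$, each $\beta_u$ is a sum of independent terms with total mean zero. Its variance and its terms are both $\lessapprox r^2/\Lambda^2$. Hence $|\beta_u|\lessapprox\eta$. Subtract the form $\sum_Bd_u\beta_uf_u^2$. The new residual on $B$ has the form (3), with $E_u$ a deterministic multiple of $I$.

In both cases we have subtracted a form of norm $\lessapprox\eta$. What remains is a residual of size $\lessapprox\eta$, adapted to at most three colors. Apply $(\ast)$ to each of the $L^2$ pieces. After a total correction of norm $\lessapprox\eta$, the residual has total zero and size at most $2^{-L}$.

**6) Exact cancellation.** Take any left vertex $u$, any right vertex $v$ and any matrix unit $F$. Define a *generator* by placing $\Xi_uF\Xi_v$ at the node of $u$ and its transpose at the node of $v$. It is adapted to at most two colors and has size polynomial in $n$. We apply $(\ast)$ to every generator.

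Each body and each side has at least $\Lambda$ vertices. By (2), the sum of $\Xi_v$ over any of them is $\succeq I$. So any family $b$ of size $\varepsilon$ can be written as $b_a=\sum_{v\in a}\Xi_vH_v$ with $\|H_v\|\le n^2\varepsilon$.

Suppose that $b$ has total zero. Let $J=\sum_{\text{left}}b_a$, and let $\Sigma_1,\Sigma_2$ be the sums of $\Xi_v$ over the left and right sides. For all left $u$ and right $v$, put
$$F_{uv}=H_u\Sigma_2^{-1}+\Sigma_1^{-1}H_v^\top-\Sigma_1^{-1}J\Sigma_2^{-1}.$$
Then $\sum_vF_{uv}\Xi_v=H_u$ and $\sum_uF_{uv}^\top\Xi_u=H_v$. So $b$ is a combination of generators whose coefficients have absolute sum at most $n^C\varepsilon$.

It follows that *every* family of total zero and size $\varepsilon$ can be reduced to size $2^{-L}n^{C_2}\varepsilon$ by a form of norm $\lessapprox n^{C_2}\varepsilon$. Here $C_2$ does not depend on $C_1$. Choose $C_1$ so that $2^{-L}n^{C_2}\le1/n$. Iterating and summing the geometric series cancels the residual from step 5 exactly, with a form of norm $\lessapprox1/n\le\eta$. ∎

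### C.2 Proof of Theorem 3

Take $\phi=1/(4\log n)$ and $\lambda=210\Lambda$. The hypothesis gives $\kappa_{\mathcal G}>2\lambda$. In particular, all degrees exceed $4\lambda^2$.

Call a vertex set *forced* if, with probability at least $1-n^{-20}$, every PSD completion agrees with $M$ on it. We show that a noncomplete $\mathcal G$ has a forced set containing a non-edge. Adding that edge preserves the hypothesis, and it preserves the set of completions except with probability $n^{-20}$. Fewer than $n^2$ additions then prove the theorem.

Suppose, to the contrary, that $\mathcal G$ is not complete and that every forced set is a clique. A *large clique* is a maximal clique with at least $\Lambda^2$ vertices. An edge is *loose* if it lies in no large clique. Let $t$ be the number of large cliques.

**1) A vertex outside a large clique has fewer than $r$ neighbors in it.** Otherwise, with $O$ the isometry of the clique, we have $O^\top y_v=x_v$. Since $\|y_v\|=\|x_v\|$, this gives $y_v=Ox_v$. The clique together with $v$ is then forced, contradicting maximality.

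**2) Every set $S$ spans at most $\lambda^2|S|$ loose edges.** Otherwise keep a bipartite half of these edges and apply Lemma 5 with unit weights. The resulting subgraph has conductance at least $\phi$ and minimum degree at least $\Lambda^2$. If it has $m$ edges, each side has at most $m/\Lambda^2$ vertices, so all degrees are at most $m/\Lambda^2$. It is therefore a frame of points. By Lemma 1 it lies in a large clique, although its edges are loose.

Since all degrees exceed $4\lambda^2$, this also shows that $t\ge1$.

**3) Large cliques overlap little.** For a family $\mathcal B$ of large cliques, put
$$\operatorname{ex}(\mathcal B)=\sum_{B\in\mathcal B}|B|-\Big|\bigcup\mathcal B\Big|.$$
We claim that $\operatorname{ex}(\mathcal B)<\lambda(|\mathcal B|-1)/4$ whenever $|\mathcal B|\ge2$.

Take a smallest counterexample. Any $n$ large cliques form a counterexample, so $|\mathcal B|\le n$. Split $\mathcal B$ into two nonempty parts $\mathcal B_1,\mathcal B_2$. By minimality, the number of vertices covered by both parts is
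$$\operatorname{ex}(\mathcal B)-\operatorname{ex}(\mathcal B_1)-\operatorname{ex}(\mathcal B_2)\ge\lambda/4 .$$

Give each vertex an independent uniform label $(i,j)\in[r]\times[R]$, where $R=\lceil\log_2n\rceil$. Fix $i$. In round $j$, merge cliques that share a vertex labeled $(i,j)$. While several components remain, each shares at least $\lambda/4$ vertices with the others. None of these vertices was used in an earlier round. So the component fails to merge with probability at most $e^{-\lambda/(4rR)}\le n^{-4}$.

Hence for some labeling, the number of components at least halves in every round until it reaches one. For each $i$, the vertices with first label $i$ then connect all of $\mathcal B$. Consider the linear system
$$\langle\theta_B-\theta_{B'},x_v\rangle=0\qquad(B,B'\in\mathcal B,\ v\in B\cap B').$$
If we set $x_v=e_i$ on the vertices with first label $i$, its only solutions are constant. The same therefore holds almost surely under A0. The rows of the cliques' isometries solve this system, so these isometries coincide. Thus $\bigcup\mathcal B$ is forced, a contradiction. This proves the claim.

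Call a vertex *shared* if it lies in at least two large cliques. There are fewer than $\lambda t/2$ incidences between large cliques and shared vertices. So at least $t/2$ large cliques have fewer than $\lambda$ shared vertices.

**4) Many loose edges leave the cliques.** Let $h(u)$ count the loose edges at $u$. Put
$$m_0=\sum_{u\text{ in a large clique}}\min(\lambda,h(u)).$$

Let $B$ have fewer than $\lambda$ shared vertices. Its unshared vertices contribute at least $\lambda^2$ to $m_0$. Otherwise, delete its shared vertices, its unshared vertices with $h\ge\lambda$, and the loose edges at its remaining vertices. This separates the rest of $B$ from $[n]\setminus B$ using fewer than $2\lambda$ vertices and $\lambda^2$ edges. Therefore $t\le2m_0/\lambda^2$.

Let $U$ be the set of vertices in no large clique. Let $H$ be the set of other vertices with $h>\lambda$, so that $|H|\le m_0/\lambda$. At least $2\lambda^2|U|$ edges meet $U$, and all of them are loose. By step 2,
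$$2\lambda^2|U|\le\lambda^2(|U|+|H|)+m_0 .$$
Hence $|U|\le2m_0/\lambda$.

**5) Construction of a frame.** Each vertex $u\notin U$ selects $\min(\lambda,h(u))$ loose edges and directs them outward. Split the vertices into left and right so that at least $m_0/4$ selected edges go from left to right. These edges are the bars.

A right vertex is a point if it is in $U$ or lies on more than $\lambda$ bars. There are at most $3m_0/\lambda$ points. Assign each other endpoint of a bar to one large clique containing it. Group these vertices by clique and side into at most $2t$ bodies.

Give points weight $1$ and bodies weight $\lambda$. The total weight is at most $7m_0/\lambda$. Since $28e^2<210$, Lemma 5 gives a subgraph of conductance at least $\phi$ with $d_v\ge\Lambda$ at points and $d_a\ge\Lambda\lambda$ at bodies. Discard its isolated vertices.

A vertex inside a body lies on at most $\lambda$ bars. By step 1, a vertex outside a body sends fewer than $r$ bars into it. All left nodes are bodies. So F1–F3 hold.

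By Lemma 1 the vertices of this frame are forced. A body spans $\mathbb R^r$, so they remain forced after we add the large clique of one body. Thus a loose edge lies in a large clique, which is a contradiction. ∎

### C.3 Proof of Theorem 4

Let $k=\kappa_{\mathcal G}$. Partition the vertices into $V_1,S,V_2$, with $V_1,V_2$ nonempty, $|S|\le k$, and at most $k^2$ edges between $V_1$ and $V_2$. Each $V_i\cup S$ has at least $r^2-k^2\ge r$ vertices, so its vectors span $\mathbb R^r$.

The rotations fixing the vectors of $S$ form a group of dimension at least $\binom{r-k}2>k^2$. Apply such a rotation $O$ to the vectors of $V_1$. The only observed entries that can change are $g(O)=(\langle Ox_u,x_v\rangle)$, taken over the edges between $V_1$ and $V_2$.

The rank of $dg$ at $O$ equals its rank at $I$ for the rotated configuration. Given the vectors of $S$, the rank at $I$ is almost surely maximal over all configurations, because its minors are polynomials. So $g$ has constant rank near $I$, and its fiber through $I$ has positive dimension. Since both sides span, distinct rotations give distinct Gram matrices. ∎

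### C.4 Proof of Corollary 5

Let $s_v$ be independent and uniform on $[1,2]$. Then $x_v=s_v(1,p_v)$ satisfies A0 with $r=d+1$. Add a vertex at the origin and join it to all others. By Theorem 3, this framework is universally rigid with probability at least $1-n^{-10}$. After a random translation it is almost surely generic.

Take the matrix given by Theorem 2, and delete the row and column of the added vertex. The resulting matrix $Q$ is PSD, and its kernel is the column space of $X$. The kernel of $\operatorname{diag}(s)\,Q\operatorname{diag}(s)$ is then spanned by the all-ones vector and the coordinates of $p$. A second application of Theorem 2 finishes the proof. ∎

### C.5 Proof of Theorem 6

Keep the edges of a maximum cut of $\mathcal G$. At least half of the edges leaving any vertex set are kept, since otherwise switching the sides of that set would enlarge the cut. So the conductance, each degree and the number of edges drop by a factor of at most two. For large $C$, the result is a spanning frame of points with $\phi=\phi_{\mathcal G}/2$. Apply Lemma 1. ∎

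## Appendix D. Proof of the Negative Results

### D.1 Proof of Theorem 7

Let $M=U\Sigma V^\top$ be the singular value decomposition. If $M$ is optimal, the nuclear norm has a subgradient $Y$ at $M$ that is supported on $\Omega$. It satisfies $\|Y\|\le1$ and $YV=U$. For $i>n/4$, the rows therefore obey $U_i=Y_{ii}V_i+\sum_{j\le n/4}Y_{ij}V_j$. Hence
$$\sum_{i>n/4}\operatorname{dist}(U_i,\mathbb RV_i)^2\le\sum_{j\le n/4}\|V_j\|^2 .$$

By orthogonal invariance, we may take $U=G(G^\top G)^{-1/2}$ with $G$ Gaussian. Then $V$ is either $U\operatorname{diag}(1,-1)$ or an independent copy of $U$. For a standard Gaussian $g\in\mathbb R^2$, we have $\mathbb E\operatorname{dist}(g,\mathbb Rg')^2=1$, both for $g'=\operatorname{diag}(1,-1)g$ and for an independent $g'$. By the law of large numbers, the two sides of the display tend to $3/4$ and $1/2$. So the inequality fails with probability tending to one. ∎

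### D.2 Proof of Theorem 8

(a) Let $S$ be the side of size $m$. The observed off-diagonal block has rank $r$. So a realization in $\mathbb R^r$ has the form $y_u=Ax_u$ on $S$ and $y_v=A^{-\top}x_v$ elsewhere. The $n-m\ge N$ observed lengths off $S$ force $A$ to be orthogonal.

For the second claim, put $H=\sum_{u\in S}(\Xi_u-I)-\frac r4I$. For $v\notin S$, the ratio $x_v^\top Hx_v/\|x_v\|^2$ is distributed as $\chi^2_m-m-r/4$. For $v\in S$, it is distributed as $\chi_r^2+\chi^2_{m-1}-m-r/4$.

The hypotheses give $\sqrt{m\log n}+\log n\le2\sqrt c\,r$. So with probability at least $1-1/n$, the ratio is positive on $S$ and negative elsewhere. Apply $I-sH$ on $S$ and its inverse elsewhere, for a small $s>0$. This preserves the inner products on edges and strictly shortens every vector. Adding a positive diagonal to the new Gram matrix gives a completion of full rank.

(b) Let $m=\lfloor c\log n\rfloor$. Take $\lfloor n/(4m)\rfloor$ copies of $K_{m,m}$ and a clique on the remaining vertices. Join each vertex $w$ of a copy to its own clique vertex $w'$. This graph is $m$-connected.

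Fix a small constant $\epsilon$. Call a copy *bad* if $x_u,x_{v'}$ are within $\epsilon$ of $e_1$ and $x_v,x_{u'}$ are within $\epsilon$ of $e_2$, for all its left vertices $u$ and right vertices $v$. The copies are independently bad with probability at least $e^{-Cm}$. For small $c$, one of them is bad with probability tending to one.

In that copy, let $z_w$ be the projection of $x_w$ onto $\mathbb Rx_{w'}$, and let $D=\operatorname{diag}(\epsilon^{1/2},\epsilon^{-1/2})$. Set
$$y_u=(z_u,z_u,Dx_u),\qquad y_v=(z_v,-z_v,D^{-1}x_v),$$
and set $y=(x,0,0)$ outside the copy. All inner products on edges are preserved, and the changed vectors have length $O(\sqrt\epsilon)$. Restoring the diagonal gives a PSD completion of rank at least $2m>2$. ∎

## Appendix E. Other Lemmas

**Lemma 2.** *Let $x$ have a density on $\mathbb R^r$. There is a positive function $t$ such that $z=t(x)x$ and $\zeta=zz^\top\in\mathbb R^N$ satisfy, almost surely,*
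$$z^\top(\mathbb Ezz^\top)^{-1}z\le4r,\qquad\zeta^\top(\mathbb E\zeta\zeta^\top)^{-1}\zeta\le4N .$$

*Proof.* First normalize $x$ to unit length, and put $\xi=xx^\top\in\mathbb R^N$ with the Frobenius inner product. For positive definite $A$ and $B$ of orders $r$ and $N$, let
$$\Phi(A,B)=\mathbb E\log\big(1+(x^\top Ax)^2+\xi^\top B\xi\big)-\frac{\log\det A}{2r}-\frac{\log\det B}{4N}.$$
Every quadric cone has probability zero. By compactness, there is therefore $\rho\in(0,1)$ with $\Pr(|\langle\xi,H\rangle|\ge\rho)\ge3/4$ for all unit $H$.

With $s=\max(1,\|A\|^2,\|B\|)$, this gives $\Phi\ge\frac34\log(\rho^2s)-\frac12\log s$. For bounded $s$, $\Phi$ tends to infinity as either determinant tends to zero. So $\Phi$ has a minimizer.

At the minimizer, put $\omega=(1+(x^\top Ax)^2+\xi^\top B\xi)^{-1/2}$. Stationarity gives
$$\mathbb E\big[\omega^2(x^\top Ax)\,xx^\top\big]=\frac{A^{-1}}{4r},\qquad\mathbb E\big[\omega^2\xi\xi^\top\big]=\frac{B^{-1}}{4N}.$$
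Take $z=\sqrt\omega\,x$. Since $\omega\,x^\top Ax\le1$, we get $\mathbb Ezz^\top\succeq A^{-1}/(4r)$, and the first bound follows. Since $\omega^2\xi^\top B\xi\le1$, the second bound follows too. ∎

For the next two lemmas, fix a frame and deterministic matrices $F_{vu}=F_{uv}^\top$ of norm at most one on its bars. Let the $x_v$ be i.i.d., in dimension $r$ or $1$, with $\mathbb E\Xi_v=I$ and $\|x_v\|^2\lessapprox r$. Put $\bar d_v=d_v$ for a point, and $\bar d_v=d_a/\Lambda$ for $v$ in a body $a$. By F2, $\bar d_v\ge\max(d_v,\Lambda)$.

For deterministic matrices $B_v$, we have
$$\Big\|\sum_v\mathbb E\,\Xi_vB_vB_v^\top\Xi_v\Big\|\lessapprox r\Big\|\sum_vB_vB_v^\top\Big\|,\qquad\Big\|\sum_v\mathbb E\,B_v^\top\Xi_v^2B_v\Big\|\lessapprox r\Big\|\sum_vB_v^\top B_v\Big\|.$$
The first bound uses that the $x_v$ are identically distributed. So (2) gives
$$\Big\|\sum_v(I-\Xi_v)B_v\Big\|\lessapprox\sqrt r\Big(\Big\|\sum_vB_vB_v^\top\Big\|+\Big\|\sum_vB_v^\top B_v\Big\|\Big)^{1/2}+r\max_v\|B_v\|. \tag{4}$$

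**Lemma 3.** *Let $a$ be a node, and let $\sum$ run over the bars $vu$ with $v\in a$. Let $C_v$ be the matrix with columns $F_{vu}x_u$, $u\sim v$. Let the scalars $\delta_u\in[-1,1]$ depend arbitrarily on the vectors of the side opposite to $a$. Then:*

*(a) $\|C_v\|^2\lessapprox\bar d_v$ and $\|\sum_{v\in a}C_vC_v^\top\|\lessapprox d_a$.*

*(b) $\|\sum F_{vu}(I-\Xi_u)\|\lessapprox\eta d_a$.*

*(c) $\|\sum\delta_uF_{vu}\Xi_u\|\lessapprox d_a$.*

*(d) If $a$ is a body, $\|\sum\delta_u(I-\Xi_v)F_{vu}\Xi_u\|\lessapprox\eta d_a$.*

*Proof.* Each outside vertex $u$ lies on at most $d_a/\Lambda$ bars at $a$.

In (a), both matrices are sums over $u$ of independent PSD terms. Their means have norms at most $d_v$ and $d_a$. Their terms have norms $\lessapprox r$ and $\lessapprox rd_a/\Lambda$. Apply (2).

For (b), apply the transpose of (4). The coefficient of $I-\Xi_u$ has norm at most $d_a/\Lambda$, and these norms sum to at most $d_a$.

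Let $D_v$ be the matrix $C_v$ for $F=I$, and put $B_v=C_v\operatorname{diag}(\delta)D_v^\top$. The sum in (c) is $\sum_vB_v$, so (c) follows from (a) and Cauchy–Schwarz.

For a body, (a) gives $\|B_v\|\lessapprox d_a/\Lambda$. It also shows that $\sum B_vB_v^\top$ and $\sum B_v^\top B_v$ have norms $\lessapprox d_a^2/\Lambda$. Conditioning on the opposite side and applying (4) proves (d). ∎

For $v$ in a node $a$, put $\Psi_v=(e_a\otimes I)/\sqrt{d_a}$. Put $\psi_v=\Psi_vx_v$ if $a$ is a body, and $\psi_v=e_v/\sqrt{d_v}$ if it is a point. In the natural orthonormal coordinates of $\mathcal K$, we have $f_v=\langle\psi_v,f\rangle$.

**Lemma 4.** *Summing over the bars from left $u$ to right $v$, let*
$$K=\sum\psi_u\,(x_u^\top F_{uv}x_v)\,\psi_v^\top,\qquad\bar K=\sum\Psi_uF_{uv}\Psi_v^\top .$$
*Then $\|\bar K\|\le1$. The singular values, padded with zeros, satisfy $|\sigma_j(K)^2-\sigma_j(\bar K)^2|\lessapprox\eta$ for all $j$.*

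*Proof.* **1) One side at a time.** Let $B_v$ be deterministic matrices indexed by the vertices of one side. Put $Z=\sum\psi_vx_v^\top B_v$ and $\bar Z=\sum\Psi_vB_v$. Suppose that for all vertices $v$ and nodes $a$ on that side,
$$\|\bar Z\|\lessapprox1,\quad\Big\|\sum_v\frac{B_v^\top B_v}{\bar d_v}\Big\|\lessapprox1,\quad\|B_v\|^2\lessapprox\frac{\bar d_v}\Lambda,\quad\Big\|\sum_{v\in a}B_vB_v^\top\Big\|\lessapprox\frac{d_a}\Lambda . \tag{5}$$
We claim that $\|Z^\top Z-\bar Z^\top\bar Z\|\lessapprox\eta$.

The points contribute $\sum B_v^\top(\Xi_v-I)B_v/d_v$ to this difference. This is a centered sum of PSD terms of norm $\lessapprox\eta^2$, whose total mean has norm $\lessapprox1$. By (2), it has norm $\lessapprox\eta$.

On the rows indexed by bodies, $Z-\bar Z=\sum\Psi_v(\Xi_v-I)B_v$. By the computation preceding (4), its two variances in (2) are
$$\lessapprox r\max_a\frac1{d_a}\Big\|\sum_{v\in a}B_vB_v^\top\Big\|\qquad\text{and}\qquad\lessapprox\frac r\Lambda\Big\|\sum_v\frac{B_v^\top B_v}{\bar d_v}\Big\|.$$
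Both are $\lessapprox\eta^2$, and each term has norm $\lessapprox r/\Lambda$. So this part of $Z-\bar Z$ has norm $\lessapprox\eta$, which proves the claim.

**2) The left side.** Let deterministic matrices $\Gamma_v$ on the right side satisfy
$$\sum_vd_v\Gamma_v\Gamma_v^\top\preceq I,\qquad\sum_{v\sim u}\Gamma_v\Gamma_v^\top\preceq I/\Lambda\quad\text{for all left }u.$$
Put $B_u=\sum_{v\sim u}F_{uv}\Gamma_v^\top$. Cauchy–Schwarz gives $\|\bar Z\|\le1$, $\sum B_u^\top B_u/d_u\preceq I$ and $\|B_u\|^2\le d_u/\Lambda$. So (5) holds.

By F2 we may take $\Gamma_v=\Psi_v$. Then $\bar Z=\bar K$, and $Z$ equals
$$K':=\sum\psi_ux_u^\top F_{uv}\Psi_v^\top.$$
The squared singular values of $K'$ and $\bar K$ therefore differ by $\lessapprox\eta$.

**3) The right side.** Condition on the left vectors, and put $B_v=\sum_{u\sim v}F_{vu}x_u\psi_u^\top$. Now $Z=K^\top$ and $\bar Z=K'^\top$, so it remains to verify (5).

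The first condition was just proved. For the second, apply step 2 with $\Gamma_v=(e_v\otimes I)/\sqrt{\bar d_v}$. The matrix $Z$ in that application has norm $\lessapprox1$ and satisfies $ZZ^\top=\sum_vB_v^\top B_v/\bar d_v$.

Finally,
$$B_vB_v^\top\preceq\Big\|\sum_{u\sim v}\psi_u\psi_u^\top\Big\|\,C_vC_v^\top .$$
The sum inside the norm is block diagonal over the left nodes. A point contributes $1/d_u\le1/\Lambda$. By (2) and F2, a body contributes a block of norm $\lessapprox(d_a/\Lambda+r)/d_a\le2/\Lambda$. Lemma 3(a) now gives the last two conditions in (5). ∎

**Lemma 5.** *Let a loopless multigraph have $m$ edges, where $1\le m\le n^2$, and positive node weights $w_a$ of sum $w$. It has a nonempty induced subgraph of conductance at least $1/(4\log n)$ in which every node $a$ has degree at least $e^{-2}(m/w)w_a$.*

*Proof.* Let $\alpha=1/\log n$. Choose a node set that maximizes $m_*^{1-\alpha}/w_*$, where $m_*$ is its number of edges and $w_*$ is its weight. Then $m_*/w_*\ge m^{1-\alpha}/w\ge e^{-2}m/w$.

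Comparing with the set obtained by removing a node $a$ gives $(1-d_a/m_*)^{1-\alpha}\le1-w_a/w_*$. Hence $d_a\ge(m_*/w_*)w_a$.

Now split the set into two parts spanning $s_1m_*$ and $s_2m_*$ edges, with $s_1\le s_2$. Maximality gives $s_1^{1-\alpha}+s_2^{1-\alpha}\le1$. Since $s_1\le1/2$, the fraction of crossing edges is
$$s=1-s_1-s_2\ge s_1^{1-\alpha}-s_1\ge\alpha s_1\log2 .$$
Both parts have positive volume, so this also shows that $s>0$. The conductance of the cut is $s/(2s_1+s)\ge\alpha/4$. ∎
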